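\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\temp}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TGD}{T_{\mathsf{GD}}}
\newcommand{\LGRM}{\mathsf{LG}^{\mathsf{RM}}_{\temp,N}}
\newcommand{\LGAV}{\mathsf{LG}^{\mathsf{AV}}_{\temp,N}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{PAC Global Optimization in Logarithmic Time via Averaged Langevin:\\
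Confidence, Accuracy, and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{What is the best use of several independent Langevin trajectories?}
Kontoyiannis and Meyn keep the best state visited and refine it by gradient flow. In fixed dimension they obtain accuracy $\eps$ with confidence $1-\delta$ from work $L^{1+o(1)}+O(\log(1/\eps))$, where $L=\log(1/\delta)$. We show that the coefficient of $L$ for this rule can be exponential in the dimension $d$, and that the dimension almost disappears if the terminal states are averaged instead.

For objectives with local interactions of any strength and quadratic growth about the minimizer, the work is $O(L+\log d+\log(1/\eps))$, both in continuous time and in gradient evaluations. Temperature, run length and stepsize do not depend on $d$. The method is told neither the interaction graph nor the coordinates in which the interactions are local. The dependence on $L$ and $d$ is optimal among methods built from Langevin steps and convex combinations, while any rule that selects a state from prescribed Langevin runs needs work polynomial in $d$.

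A variant treats sums of blocks with arbitrary sets of global minimizers, at cost $O(\lceil L\rceil\log^5 d+\log(d/\eps))$. The constants in both bounds are independent of $d$, but they are large.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Exploration in non-convex optimization is usually asked to visit a point from which descent leads to a global minimizer. In high dimension this is a severe demand. At a temperature warm enough to cross barriers quickly, a small fraction of the coordinates sit in the wrong well at any given time, and one such coordinate defeats gradient descent. Independent trajectories, however, tend to err in different coordinates. Their average may lie in the right basin even when none of them has ever entered it.

Let $\Gamma\colon\R^d\to\R$ be the objective and $\Gamma^\star$ its minimum. As in \cite{KM}, an algorithm with output $\widehat X$ is called $(\eps,\delta)$-PAC if
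\begin{equation}
\Prob\{\Gamma(\widehat X)-\Gamma^\star>\eps\}\le\delta .
\label{e:PAC}
\end{equation}
We write $L=\log(1/\delta)$. The goal of this paper is a bound on the work needed for \eqref{e:PAC} that holds simultaneously for all $\eps$, $\delta$ and $d$.

\subsection{Assumptions}

Exploration is based on the Langevin diffusion at temperature $\temp>0$,
\begin{equation}
dX(t)=-\nabla\Gamma(X(t))\,dt+\sqrt{2\temp}\,dB_t,\qquad X(0)=x_0,
\label{e:Langevin}
\end{equation}
and exploitation on the gradient flow, which is the case $\temp=0$. The best-state method $\LGRM$ of Kontoyiannis and Meyn \cite{KM} starts the flow at the lowest point seen by $N$ independent copies of \eqref{e:Langevin}. We change only this starting point.

\begin{quote}
\head{Mean-state switching ($\LGAV$).}
Simulate independent copies $X^1,\dots,X^N$ of \eqref{e:Langevin} up to time $T$, and form
\[
\bar X=\frac1N\sum_{k=1}^N X^k(T).
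\]
Follow the gradient flow from $\bar X$ for time $\TGD$, and return its endpoint.
\end{quote}

The method commutes with rotations and translations. The coordinates in the following assumption may therefore be taken in any orthonormal basis, known or not.

\begin{assumption}[Local structure]
\label{a:local}
We have $\Gamma=F+G$, where $F$ and $G$ are $C^2$, and:

\head{(i)} There is a graph on $V=\{1,\dots,d\}$ such that $\partial_i\partial_jF=\partial_i\partial_jG=0$ whenever $\dist(i,j)>1$. Its balls satisfy
\[
|\ball(i,s)|\le v(s):=K(1+s)^D,\qquad i\in V,\ s\ge0 .
\]

\head{(ii)} For constants $\mu>0$, $\ell\ge1$ and $b$, everywhere on $\R^d$,
\[
\|\nabla^2\Gamma\|\le\ell,\qquad \mu I\preceq\nabla^2F\preceq\ell I,\qquad \|\nabla G\|_\infty\le b .
\]
\end{assumption}

No smallness is required of $b$ or of the interactions, and $\Gamma$ may have exponentially many local minima. We add one of two conditions on the global minimizers.

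\begin{assumption}[One minimizer]
\label{a:one}
There are $x^\star\in\R^d$ and $a>0$ such that $\Gamma(x)-\Gamma(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ for all $x$, and $\nabla^2\Gamma(x)\succeq\mu I$ when $\|x-x^\star\|_\infty\le a$.
\end{assumption}

\begin{assumption}[Many minimizers]
\label{a:many}
We have $D=0$. Thus $\Gamma(x)-\Gamma^\star=\sum_Jg_J(x_J)$, where $J$ ranges over the components of the graph, $|J|\le K$, and $\min g_J=0$. There are $\eta,c_{\mathcal S},\mu_{\mathcal S}>0$ such that the gradient flow of each $g_J$, started where $g_J<\eta$, satisfies $g_J(x_t)\le c_{\mathcal S}e^{-\mu_{\mathcal S}t}$.
\end{assumption}

In both cases we suppose that $\|x_0-x^\star\|_\infty\le R_0$ for some global minimizer $x^\star$. A quantity is called \textit{structural} if it depends only on $R_0$ and the constants in the assumptions in force. In particular it does not depend on $d$, $\eps$ or $\delta$.

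\head{Fixed dimension.}
For a single objective, locality is no restriction: use the complete graph, with $K=d$ and $D=0$. Assumption~\ref{a:many} then follows from the attraction condition of \cite[Assumption~1.1(iii)]{KM}, and Assumption~\ref{a:local}(ii) holds once $\Gamma$ is made quadratic outside a large ball. So, up to this modification at infinity, every objective considered in \cite{KM} is covered. The graph identifies families of objectives for which the constants stay bounded as $d$ grows.

Some such structure is needed. For general smooth objectives that are strongly convex outside a ball, every algorithm requires exponentially many queries \cite{Ma}. Locality alone should not be expected to suffice either, since finding ground states of lattice spin glasses is NP-hard \cite{Barahona}.

\subsection{Complexity}

The work $\clC$ is the total simulated time, summed over all trajectories. The main conclusion of \cite[Propositions~2.2 and~4.9]{KM} is that, for a fixed objective and suitable $\temp$ and $N$,
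\begin{equation}
\clC^{\mathsf{RM}}=E\,L^{1+o(1)}+O\Big(\log\frac1\eps\Big),\qquad \delta\downarrow0,
\label{e:KM}
\end{equation}
where $E$ is any number exceeding the dominant energy barrier. The dimension is hidden in the $o(1)$ term. Proposition~\ref{t:lower} shows how much is hidden: for a sum of $d$ double wells, the Euler version of $\LGRM$ needs $e^{\Omega(d)}L$ steps as $\delta\downarrow0$.

Under Assumptions~\ref{a:local} and~\ref{a:one}, Theorem~\ref{t:main} replaces \eqref{e:KM} by the non-asymptotic bound
\begin{equation}
\clC^{\mathsf{AV}}\le C\,\big(L+\log 2d\big)+\frac1\mu\log_+\frac{\ell a^2d}{\eps},
\label{e:main}
\end{equation}
where $C$ is structural and $\log_+=\max(\log,0)$. Confidence, dimension and accuracy each contribute one logarithm, and the contributions add.

\subsection{Contributions}

\head{Work logarithmic in dimension.}
Theorem~\ref{t:main} establishes \eqref{e:main}, and the same order for the number of gradient evaluations. It allows barriers of any fixed height and couplings of any fixed strength.

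\head{Ties between minimizers.}
An average can fall between two global minimizers. Theorem~\ref{t:ties} removes this difficulty for sums of blocks, with work linear in $L$ and polylogarithmic in $d$.

\head{Lower bounds.}
Proposition~\ref{t:lower} shows that $L+\log d$ is the best possible order for a broad class of Langevin--gradient methods. It also shows that averaging is exponentially faster than selection from prescribed runs, whatever their cooling schedules.

\subsection{Related work}

In fixed dimension the closest work besides \cite{KM} is that of Dong and Tong \cite{DT}. Their exchange algorithm already attains the order $O(L)+O(\log(1/\eps))$ for a unique non-degenerate minimizer, with constants that they note can be exponential in $d$. We therefore claim no novelty for removing the $o(1)$ from \eqref{e:KM}. The advance here is uniformity in $d$.

For growing dimension the closest results concern rotated block-separable objectives. Herman et al.\ \cite{Herman} run Langevin at temperature of order $1/\log d$ and then descend, using convexity on a cube about the minimizer as we do. Their cost is polynomial in $d$, with an exponent that depends on the objective. They also give polynomial-time methods based on recovering the rotation and on adiabatic quantum evolution. Ozgul et al.\ \cite{Ozgul} obtain $\mathrm{poly}(d/\eps)$ gradient evaluations by annealing, and leave coupled objectives open. The bound \eqref{e:main} is logarithmic in $d/\eps$ and does not require separability.

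Approximating a minimizer by a Gibbs mean goes back to Pincus \cite{Pincus}, and averaged Langevin dynamics has recently been analyzed for tensor PCA \cite{DS}. Sparse interactions are known to allow coordinatewise accuracy at a stepsize nearly independent of dimension \cite{Chen}. Our method for ties combines the anchored objective of \cite{Chaudhari} with the score estimator of \cite{Huang}. A martingale argument related to ours is used in \cite{LiJiao} to study guidance in diffusion models.

The analysis requires a log-Sobolev inequality whose constant does not depend on $d$. We follow the block-dynamics approach of Stroock and Zegarlinski \cite{SZ}, but cannot assume their mixing condition, which must hold for every boundary condition. In its place we use the coupling criterion for entropy contraction of Caputo, M\"unch and Salez \cite{CMS}, in the form given by Caputo and Salez \cite{CS}. The random blocks are those of \cite{CKR}, and the weighted norms in Lemma~\ref{t:stable} are the device of Combes and Thomas \cite{CT}.

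\section{Averaged Langevin--gradient methods}

\subsection{Exploration and exploitation}

In discrete time we use the \textit{Langevin step}
\begin{equation}
x\ \mapsto\ x-\tau\nabla\Gamma(x)+\sqrt{2\temp\tau}\,Z,
\label{e:Euler}
\end{equation}
where $Z$ is a fresh standard Gaussian vector. Each step costs one gradient evaluation. The two theorems that follow are proved in Section~\ref{s:low}.

\head{Mean-state switching.}
Exploration has only to make the \textit{mean} of each coordinate accurate. We show that this takes bounded time at a fixed temperature. Confidence and dimension then enter only through $N$.

\begin{theorem}[Logarithmic work]
\label{t:main}
Suppose that Assumptions~\ref{a:local} and~\ref{a:one} hold. There are structural constants $\temp,T,C_0,\tau>0$, with $T/\tau$ an integer, such that the following hold for all $\eps>0$ and $\delta\in(0,1)$, on taking
\[
N=\big\lceil C_0(L+\log2d)\big\rceil,\qquad \TGD=\frac1\mu\log_+\frac{\ell a^2d}{\eps}.
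\]

\head{(i)} $\LGAV$ is $(\eps,\delta)$-PAC. Its work $NT+\TGD$ satisfies \eqref{e:main}.

\head{(ii)} It remains $(\eps,\delta)$-PAC if each diffusion is replaced by $T/\tau$ steps of \eqref{e:Euler}, and the flow by $\lceil\ell\TGD\rceil$ steps of gradient descent with stepsize $1/\ell$. The number of gradient evaluations is then $O(L+\log2d+\log_+(1/\eps))$.
\end{theorem}

\head{Anchored averaging.}
When a block has several global minimizers, the trajectories must agree on one of them. We tie them to a common anchor and tighten the tie gradually.

Fix $\temp<1$, a gain $\alpha>1$, a run length $T$ and an integer $n$. Put $h=(1-\temp)/n$, $s_k=1-kh$ and $Y_0=x_0$. For $0\le k<n$, simulate $n$ independent Langevin trajectories from $Y_k$, at temperature $\temp$ and for time $T$, on the objective
\[
\Gamma(x)+\frac{\temp}{2s_k}\|x-Y_k\|^2 .
\]
With $\bar X_k$ the average of their endpoints and $Z_k$ a fresh standard Gaussian vector, set
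\begin{equation}
Y_{k+1}=Y_k+\alpha h\,\frac{\bar X_k-Y_k}{s_k}+\sqrt h\,Z_k .
\label{e:anchor}
\end{equation}
Write $\TGD(u)=\mu_{\mathcal S}^{-1}\log_+(c_{\mathcal S}/u)$. A \textit{candidate} is obtained by following the gradient flow from $Y_n$ for time $\TGD(\eta/2d)$. The method generates $\lceil L\rceil$ independent candidates, keeps the one with the lowest objective value, and follows the flow from it for a further time $\TGD(\eps/d)$.

\begin{theorem}[Many minimizers]
\label{t:ties}
Suppose that Assumptions~\ref{a:local} and~\ref{a:many} hold. There are structural constants $\temp,C_0,C$ such that anchored averaging with
\[
\alpha=1+\log(3ed),\qquad n=\lceil C_0\alpha^2\rceil,\qquad T=C_0\log\alpha
\]
is $(\eps,\delta)$-PAC, and its work satisfies
\[
\clC\le C\lceil L\rceil\log^5(2d)+\TGD(\eps/d).
\]
\end{theorem}

\subsection{Complexity comparisons}

The table collects the upper bounds. Rows 1 and 2 are for fixed $d$, and rows 3 and 4 for fixed $\delta$.
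\[
\begin{array}{l|l|l}
\text{Method}&\text{Work}&\text{Objectives}\\ \hline
1.\ \text{Best state \cite{KM}}&EL^{1+o(1)}+O(\log(1/\eps))&\text{fixed dimension}\\
2.\ \text{Exchange \cite{DT}}&O(L)+O(\log(1/\eps))&\text{fixed dimension}\\
3.\ \text{Cold run, then descent \cite{Herman}}&\text{polynomial in }d&\text{block-separable}\\
4.\ \text{Annealing \cite{Ozgul}}&\mathrm{poly}(d/\eps)&\text{block-separable}\\
5.\ \text{Mean state}&O(L+\log(d/\eps))&\text{coupled, one minimizer}\\
6.\ \text{Anchored averaging}&O(\lceil L\rceil\log^5d+\log(d/\eps))&\text{block-separable, with ties}
\end{array}
\]

\head{Averaging and selection.}
For lower bounds take $x_0=(-1,\dots,-1)$ and $\Gamma(x)=\sum_ig(x_i)$, with the double well
\begin{equation}
g(z)=\begin{cases}
\frac12+\frac12(z+1)^2,&z\le-\frac12,\\[2pt]
\frac12+\frac12z^2-\frac1{2\pi}\sin2\pi z,&-\frac12\le z\le0,\\[2pt]
\frac12(z-1)^2,&z\ge0 .
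\end{cases}
\label{e:well}
\end{equation}
Assumptions~\ref{a:local} and~\ref{a:one} hold with $F=\frac12\|x\|^2$, $K=a=b=1$, $D=0$, $\ell=6$ and $\mu=1/5$. The next result is proved in Appendix~\ref{s:lower}.

\begin{proposition}
\label{t:lower}
Let $\eps<\frac12$ and $\delta\le\frac12$. Consider an $(\eps,\delta)$-PAC method for this objective that uses at most $W$ steps \eqref{e:Euler}, all with $0<\tau\le1$ and $\temp\ge0$.

\head{(i)} Suppose that every point used, including the output, is $x_0$, a convex combination of earlier points, or the result of a step from an earlier point. All choices may be adaptive. Then $W\ge\log_2(d/2\delta)$.

\head{(ii)} Suppose that the method runs trajectories from $x_0$ with deterministic schedules of stepsize and temperature, selects a visited state by any rule, and applies gradient descent to it. Then $W\ge d^{1/33}$ for all sufficiently large $d$.

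\head{(iii)} Suppose that the method is $\LGRM$ with a fixed stepsize, and that $d>25$. The number and length of the runs may depend on $\delta$, as may the temperature, provided it stays bounded. Then
\[
\liminf_{\delta\downarrow0}\,W/L\ \ge\ e^{d/1600}-1 .
\]
\end{proposition}

The class in (i) contains the method of Theorem~\ref{t:main}(ii), which is therefore optimal within this class in its joint dependence on $L$ and $d$.

\subsection{Prior knowledge required for implementation}

Conservative values of the structural constants suffice to set all parameters. Neither method uses the graph, the basis, the decomposition $F+G$, or the value $\Gamma^\star$. Mean-state switching never evaluates $\Gamma$ itself.

A poor initial state costs little. By \eqref{e:linear} and Lemma~\ref{t:stable} below, gradient flow for time $O(\log(2+\|x_0-x^\star\|))$ reduces $R_0$ to a constant determined by Assumption~\ref{a:local}.

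The parameter values produced by the proofs are not meant for tuning. In Theorem~\ref{t:main} we take $T=\exp(\temp^{-5/2})$ with $\temp$ small, and $C_0$ is exponential in $T$.

\section{Examples}

\head{Rastrigin with interactions.}
On any finite subgraph of $\mathbb Z^D$, and for any $\beta\ge0$, let
\[
\Gamma(x)=\sum_i\big[x_i^2+10(1-\cos2\pi x_i)\big]+\beta\sum_{i\sim j}\big[1-\cos(x_i-x_j)\big].
\]
Theorem~\ref{t:main} applies with $F=\|x\|^2$, $K=2^D$, $\mu=2$, $a=\frac14$, $b=20\pi+2D\beta$ and $\ell=2+40\pi^2+4D\beta$. The case $\beta=0$ is the objective for which \cite{KM} reports that work rises from under a second at $d=2$ to several hours at $d=10$.

\head{A chain of double wells.}
The objective $\sum_i[(x_i^2-1)^2+0.3x_i]+\frac12\sum_i(x_i-x_{i+1})^2$ is tested numerically in \cite{Ozgul} as a case outside their theory. Continue each quartic beyond $\pm2$ by its second-order Taylor polynomial. The resulting well has a unique, non-degenerate global minimizer. The coupling is convex, non-negative and zero on constant vectors, so Theorem~\ref{t:main} applies.

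\head{Six-hump camels.}
Take a sum of $d/2$ six-hump camel functions on orthogonal planes, each made quadratic at infinity in a symmetric way. There are $2^{d/2}$ global minimizers, and the Gibbs mean is a saddle point. This objective is covered by Theorem~\ref{t:ties}.

\section{Low temperature analysis}
\label{s:low}

We normalize so that $x^\star=0$ and $\Gamma^\star=0$, and put $\Delta=v(1)$, $\lambda=\ell\Delta$ and $\kappa=\ell/\mu$. The letter $C$ denotes a structural constant that may change from line to line. A ``small'' temperature is one below a structural threshold. Assumptions~\ref{a:local} and~\ref{a:one} are in force until Section~\ref{s:ties}.

\subsection{General theory}

\subsubsection{Stability in the maximum norm}

Call a symmetric matrix $A$ \textit{admissible} if $\mu I\preceq A\preceq\ell I$ and $A_{ij}=0$ whenever $\dist(i,j)>1$. Assumption~\ref{a:local} and $\nabla\Gamma(0)=0$ give
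\begin{gather}
|\partial_j\Gamma(x)-\partial_j\Gamma(x')|\le\ell\sum_{k\in\ball(j,1)}|x_k-x_k'|,
\label{e:Lip}\\
\nabla\Gamma(x)=A(x)x+e(x),\qquad\|e(x)\|_\infty\le2b .
\label{e:linear}
\end{gather}
Here $A(x)=\int_0^1\nabla^2F(sx)\,ds$ is admissible and $e(x)=\nabla G(x)-\nabla G(0)$.

\begin{lemma}
\label{t:stable}
There is a structural $C_*\ge1$ such that any solution of $\dot x_t=-A_tx_t$, with $A_t$ admissible and continuous in $t$, satisfies $\|x_t\|_\infty\le C_*e^{-\mu t/2}\|x_0\|_\infty$. The same bound holds for $x_{k+1}=(I-A_k/\ell)x_k$, with $t=k/\ell$.
\end{lemma}

\begin{proof}
We may assume that the graph is connected. Define $\gamma>0$ by $\lambda(e^\gamma-1)=\mu/2$. Fix $i$, and let $S$ be the diagonal matrix with entries $e^{-\gamma\dist(i,j)}$. For admissible $A$, each row and column of $SAS^{-1}-A$ has at most $\Delta$ non-zero entries, each bounded by $\ell(e^\gamma-1)$. Hence $\|SAS^{-1}-A\|\le\mu/2$. In both cases it follows that $\|Sx_t\|\le e^{-\mu t/2}\|Sx_0\|$. Finally, $|x_i|\le\|Sx\|\le C_*\|x\|_\infty$ with $C_*^2=\sum_{s\ge0}v(s)e^{-2\gamma s}$.
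\end{proof}

\subsubsection{A log-Sobolev inequality}

For a positive $C^1$ probability density $f$ with respect to a measure $\pi$, write $\Ent(f)=\pi(f\log f)$ and $\mathcal I(f)=\pi(\|\nabla f\|^2/f)$. We say that $\pi$ satisfies $\mathrm{LSI}(A)$ if $\Ent(f)\le A\,\mathcal I(f)$ for all such $f$. The following standard facts are used for measures on cubes \cite{BGL,BoGL}.
\begin{itemize}
\item[(L1)] A measure with $c$-strongly convex potential satisfies $\mathrm{LSI}(1/2c)$. Adding a function of oscillation $u$ to the potential multiplies the constant by at most $e^u$. A product of measures satisfying $\mathrm{LSI}(A)$ satisfies $\mathrm{LSI}(A)$.
\item[(L2)] $\mathrm{LSI}(A)$ implies the Wasserstein bound $W_2(f\pi,\pi)^2\le4A\Ent(f)\le4A^2\,\mathcal I(f)$.
\item[(L3)] Under $\mathrm{LSI}(A)$, relative entropy decays at least as fast as $e^{-\temp t/A}$ along the diffusion with Dirichlet form $\temp\,\pi(\|\nabla f\|^2)$.
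\end{itemize}

From now on $\pi$ is the probability measure proportional to $e^{-\Gamma(x)/\temp}dx$ on the cube $Q=[-1/\temp,1/\temp]^V$.

\begin{theorem}
\label{t:LSI}
For small $\temp$, we have $\max_j\pi(x_j^2)\le C\temp$, and $\pi$ satisfies $\mathrm{LSI}(A)$ with
\[
A=\exp\{C\temp^{-2}\log(1/\temp)\}.
\]
\end{theorem}

The proof uses an auxiliary Markov chain that resamples random blocks of coordinates. It plays no part in the algorithm. Put $\theta=1/(24\kappa^2\Delta)$.

\begin{lemma}
\label{t:blocks}
There are a structural integer $r$ and a random set $U\subset V$ such that each connected component of $U$ lies in a ball of radius $r$, and $\Prob\{j\notin U\}\le\theta$ for all $j$.
\end{lemma}

\begin{proof}
Order $V$ uniformly at random, and independently draw $s$ uniformly from $\{1,\dots,r\}$. Let $c(j)$ be the first vertex of $\ball(j,s)$. Let $U$ consist of those $j$ for which $c$ is constant on $\ball(j,1)$. Then $c$ is constant on each component of $U$, which proves the first claim.

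If the first vertex of $\ball(j,s+1)$ lies in $\ball(j,s-1)$, then $j\in U$. Using $1-u\le-\log u$ and telescoping,
\[
\Prob\{j\notin U\}\le\frac1r\sum_{s=1}^r\log\frac{|\ball(j,s+1)|}{|\ball(j,s-1)|}\le\frac{2\log v(r+1)}r .
\]
This is at most $\theta$ for large $r$.
\end{proof}

The components of $U$ are called \textit{blocks}, and vertices outside $U$ are \textit{frozen}. The outer boundary $\partial J$ of a block $J$ is frozen, and each frozen vertex borders at most $\Delta-1$ blocks. Under $\pi$, the blocks are independent given the frozen coordinates. The conditional law $\pi_J^z$ of $x_J$ depends only on $z=x_{\partial J}$. Its density on $Q_J=[-1/\temp,1/\temp]^J$ is proportional to $e^{-\Phi_z/\temp}$, where
\[
\Phi_z(y)=\Gamma(y,z,0)-\Gamma(0,z,0),
\]
and the three arguments are the coordinates in $J$, in $\partial J$, and elsewhere. The Hessian bound gives
\begin{equation}
\|\nabla\Phi_z(y)-\nabla\Phi_{z'}(y)\|\le\ell\|z-z'\|,\qquad
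|\Phi_z(y)-\Phi_{z'}(y)|\le\ell\|y\|\,\|z-z'\| .
\label{e:Phi}
\end{equation}

\begin{lemma}
\label{t:one}
For small $\temp$ and any boundary values $z,z'$:

\head{(i)} $\pi_J^z(\|y\|^2)\le12\kappa^2\|z\|^2+C\temp|J|$.

\head{(ii)} If $\|z\|_\infty,\|z'\|_\infty\le a$, then the laws $\pi_J^z$ and $\pi_J^{z'}$, each conditioned on $[-a,a]^J$, are at $W_2$-distance at most $\kappa\|z-z'\|$.

\head{(iii)} $\|\pi_J^z-\pi_J^{z'}\|_{\rm TV}\le2\ell|J|^{1/2}\temp^{-2}\|z-z'\|$.
\end{lemma}

\begin{proof}
We have $\frac\mu2\|y\|^2\le\Phi_0(y)\le\frac\ell2\|y\|^2$. By \eqref{e:Phi},
\[
\tfrac\mu4\|y\|^2-\tfrac{\ell^2}\mu\|z\|^2\le\Phi_z(y)\le\ell\|y\|^2+\tfrac\ell2\|z\|^2 .
\]
Therefore
\[
\pi_J^z\big(e^{\mu\|y\|^2/8\temp}\big)\le e^{(\ell^2/\mu+\ell/2)\|z\|^2/\temp}\;
\frac{\int_{Q_J}e^{-\mu\|y\|^2/8\temp}\,dy}{\int_{Q_J}e^{-\ell\|y\|^2/\temp}\,dy}.
\]
Rescaling $y$ by $\sqrt{8\kappa}$ shows that the ratio is at most $(8\kappa)^{|J|/2}$. Jensen's inequality gives (i).

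In (ii), both potentials $\Phi/\temp$ are $(\mu/\temp)$-strongly convex on $[-a,a]^J$. By \eqref{e:Phi}, the Fisher information of one law relative to the other is at most $(\ell\|z-z'\|/\temp)^2$. Apply (L1) and (L2).

For (iii), the logarithm of the ratio of the two densities is bounded in absolute value by $u=2\sup_{Q_J}|\Phi_z-\Phi_{z'}|/\temp$. The total variation distance is at most $1-e^{-u}\le u$, and \eqref{e:Phi} completes the proof.
\end{proof}

Let $U_1,U_2,\dots$ be independent copies of $U$. The chain $\xi(t)$ on $Q$ moves at step $t$ by resampling all blocks of $U_t$ from their conditional laws. It preserves $\pi$. Set
\[
q=2r+1,\qquad m=\lceil10\log_2(1/\temp)\rceil,\qquad M=v(3qm+1).
\]
Note that $2^{-m}\le\temp^{10}$, while $m$ and $M$ are polylogarithmic in $1/\temp$.

\begin{lemma}
\label{t:merge}
The following hold for small $\temp$.

\head{(i)} From any initial state, $\E[\xi_j(t)^2]\le C\temp$ for all $j$ and all $t\ge m$.

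\head{(ii)} Let $x,x'\in Q$ differ only in coordinate $i$. Chains $\xi,\xi'$ started at $x,x'$ and using the same sets $U_t$ can be coupled so that $\xi(3m)$ and $\xi'(3m)$ always differ in at most $M$ coordinates, and $\Prob\{\xi(3m)\ne\xi'(3m)\}\le1/(4M^2)$.
\end{lemma}

\begin{proof}
For $H\subset V$, let $H^+$ be the set of vertices within distance $q$ of $H$. It contains every block that meets $H$, together with its boundary. By Lemma~\ref{t:one}(i),
\[
\E\big[\|\xi_H(t+1)\|^2\mid\xi(t),U_{t+1}\big]\le12\kappa^2\Delta\sum_{j\in H^+\setminus U_{t+1}}\xi_j(t)^2+C\temp|H^+| .
\]
Averaging, the choice of $\theta$ gives $\E\|\xi_H(t+1)\|^2\le\frac12\E\|\xi_{H^+}(t)\|^2+C\temp|H^+|$. Iterating from $H=\{j\}$,
\[
\E[\xi_j(t)^2]\le2^{-t}v(qt)\temp^{-2}+C\temp\sum_{s\ge0}2^{-s}v(qs+q).
\]
For $t\ge m$ we have $2^{-t}v(qt)\le C2^{-t/2}\le C\temp^5$, which proves (i).

For (ii), call a block \textit{active} if the two chains differ on its boundary. Inactive blocks receive identical samples. The difference $w_t=\xi(t)-\xi'(t)$ is then supported in $\ball(i,qt)$, whatever is done on active blocks. Up to time $3m$, all active blocks and their boundaries lie in $\Lambda=\ball(i,3qm+1)$, and $|\Lambda|\le M$. Active blocks are coupled, independently of one another, in three phases.

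\head{Steps $1,\dots,m$.} Sample the two chains independently.

\head{Steps $m+1,\dots,2m$.} If a boundary value of an active block lies outside $[-a,a]$ in either chain, sample independently and declare a failure. Otherwise let $p,p'$ be the masses that the two conditional laws give to $[-a,a]^J$. With probability $\min(p,p')$, use a measurably chosen optimal coupling from Lemma~\ref{t:one}(ii). With the remaining probability, sample from the two residual laws and declare a failure.

Since $1-\min(p,p')\le(1-p)+(1-p')$, a failure at step $t+1$ has probability at most
\[
\sum_{j\in\Lambda}\ \sum_{s\in\{t,t+1\}}\big[\Prob\{|\xi_j(s)|>a\}+\Prob\{|\xi'_j(s)|>a\}\big]\le CM\temp,
\]
by (i). Let $\mathcal G_t$ be the event that there has been no failure up to time $t$. Lemma~\ref{t:one}(ii) gives
\[
\E\big[\|w_{t+1}\|^2\ind_{\mathcal G_{t+1}}\big]
\le\kappa^2\Delta\,\E\Big[\ind_{\mathcal G_t}\sum_{j\notin U_{t+1}}w_{t,j}^2\Big]
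\le\tfrac12\E\big[\|w_t\|^2\ind_{\mathcal G_t}\big].
\]
As $\|w_m\|^2\le4M\temp^{-2}$, we obtain $\E[\|w_{2m}\|^2\ind_{\mathcal G_{2m}}]\le4M\temp^8$.

\head{Steps $2m+1,\dots,3m$.} Use a maximal coupling, and declare a failure if the two samples differ. Until a failure occurs, each coordinate of $w_t$ is either unchanged or set to zero. By Lemma~\ref{t:one}(iii), the first failure falls in this phase with probability at most
\[
m\cdot2\ell M^{3/2}\temp^{-2}\,\E\big[\|w_{2m}\|\ind_{\mathcal G_{2m}}\big]\le4\ell mM^2\temp^2 .
\]
On $\mathcal G_{3m}$, a disagreement survives only at a vertex of $\Lambda$ that was frozen in all $m$ steps of this phase. This has probability at most $M\theta^m\le M\temp^{10}$.

Altogether $\Prob\{w_{3m}\ne0\}\le CmM^2\temp$, which is below $1/(4M^2)$ for small $\temp$.
\end{proof}

The next lemma is a special case of \cite[Theorem~2]{CS}. We include a short proof.

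\begin{lemma}
\label{t:CS}
Let $P_\omega$ be drawn at random from a finite family of $\pi$-preserving Markov kernels on $Q$, with adjoint kernels $P_\omega^*$. Suppose that whenever $x,x'$ differ in one coordinate:

\head{(a)} $P^*_\omega(x,\cdot)$ and $P^*_\omega(x',\cdot)$ can be coupled so that they always differ in at most $M$ coordinates.

\head{(b)} $P_\omega(x,\cdot)$ and $P_\omega(x',\cdot)$ can be coupled so that the expected number of differing coordinates, averaged over $\omega$, is at most $1/(4M)$.

\smallskip\noindent
Then $\E[\Ent(P^*_\omega f)]\le\frac12\Ent(f)$ for every density $f$ with $\log f$ bounded.
\end{lemma}

\begin{proof}
Put $\Psi(f)=2\E[\Ent(P_\omega^*f)]-\Ent(f)$. Define $g=2\E[P_\omega\log P_\omega^*f]$ and $f^+=e^g/\pi(e^g)$. Then
\[
\Psi(f)=\pi(fg)-\Ent(f)\le\pi(f^+g)-\Ent(f^+)\le\Psi(f^+).
\]
The first inequality is the Gibbs variational principle. The second holds because $\pi(P^*_\omega f^+\log P^*_\omega f)\le\Ent(P_\omega^*f^+)$, by non-negativity of relative entropy.

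Let $[g]$ denote the supremum of $|g(x)-g(x')|$ over pairs differing in one coordinate. By (a), $[\log P_\omega^*f]\le M[\log f]$. By (b), $[\log f^+]=[g]\le\frac12[\log f]$. The iterates of $f\mapsto f^+$ thus converge uniformly to $1$, and $\Psi(f)\le\Psi(1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LSI}]
The moment bound is Lemma~\ref{t:merge}(i) with $\xi(0)\sim\pi$.

Let $P_U$ be conditional expectation under $\pi$ given the frozen coordinates. Take $\omega=(U_1,\dots,U_{3m})$ and $P_\omega=P_{U_1}\cdots P_{U_{3m}}$. The adjoint is the same product in reverse order. Condition (b) follows from Lemma~\ref{t:merge}(ii). Condition (a) holds because the bound on the support of $w_t$ is valid for every sequence of sets. With $f_0=f$ and $f_t=P_{U_t}f_{t-1}$, Lemma~\ref{t:CS} yields
\begin{equation}
\tfrac12\Ent(f)\le\E\sum_{t=1}^{3m}\big[\Ent(f_{t-1})-\Ent(f_t)\big].
\label{e:telescope}
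\end{equation}

Write $x=(y,z)$, where now $y=x_U$ and $z$ holds all frozen coordinates, and let $\pi^z$ be the conditional law of $y$. On one block, $F$ is $\mu$-strongly convex and $G$ has oscillation at most $2bv(r)/\temp$. By (L1), $\pi^z$ satisfies $\mathrm{LSI}(A_0)$ with $A_0=(\temp/2\mu)\exp\{2bv(r)\temp^{-2}\}$. The chain rule for entropy then gives
\begin{equation}
\Ent(f)-\Ent(P_Uf)\le A_0\,\mathcal I(f).
\label{e:drop}
\end{equation}

It remains to control $\mathcal I(f_t)$. Let $\bar f=P_Uf$ and $\nu^z=(f/\bar f)\pi^z$. Differentiating under the integral,
\[
\nabla_z\bar f=\pi^z(\nabla_zf)-\temp^{-1}\bar f\,\big[\nu^z(\nabla_z\Gamma)-\pi^z(\nabla_z\Gamma)\big].
\]
By Cauchy--Schwarz, the first term has squared norm at most $\bar f\,\pi^z(\|\nabla_zf\|^2/f)$. The map $y\mapsto\nabla_z\Gamma$ is $\ell$-Lipschitz, so by (L2) the bracket has squared norm at most $4\ell^2A_0^2\,\pi^z(\|\nabla_yf\|^2/f)/\bar f$. Hence
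\[
\mathcal I(P_Uf)\le A_1\mathcal I(f),\qquad A_1=2+8(\ell A_0/\temp)^2 .
\]
Together with \eqref{e:telescope} and \eqref{e:drop}, this gives $\Ent(f)\le6mA_0A_1^{3m}\,\mathcal I(f)$. The constant is at most $\exp\{C\temp^{-2}\log(1/\temp)\}$.
\end{proof}

\subsection{Mean-state switching}

We now return to the diffusion \eqref{e:Langevin} on $\R^d$.

\begin{proposition}
\label{t:coord}
Let $T=\exp(\temp^{-5/2})$. Then $\max_i\E|X_i(T)|\to0$ as $\temp\downarrow0$, uniformly over all dimensions, objectives and initial states with given structural constants.
\end{proposition}

\begin{proof}
Fix $i$. Each $o(1)$ below is uniform in the stated sense.

\head{Restriction to a ball.}
Let $s_0=\lceil10\lambda T\rceil$, $\Lambda=\ball(i,s_0)$ and $n=|\Lambda|\le CT^D$. Setting the coordinates outside $\Lambda$ to zero gives an objective on $\R^\Lambda$. It satisfies both assumptions, on the induced subgraph, with the same constants. Let $\tilde X$ be its Langevin diffusion, driven by the same Brownian coordinates as $X$ and extended by zero outside $\Lambda$. Start it from the restriction of $x_0$ plus an independent uniform perturbation in $[-\upsilon,\upsilon]^\Lambda$, where $\upsilon=e^{-2\lambda T}$.

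By \eqref{e:Lip} and Gronwall's inequality, for all $j$ and $t\le T$,
\begin{equation}
\E|X_j(t)|,\ \E|\tilde X_j(t)|\ \le\ \bar M:=(R_0+1+\sqrt{2T})e^{\lambda T}.
\label{e:crude}
\end{equation}
Let $u_s(t)=\max_{j\in\ball(i,s)}\E|X_j(t)-\tilde X_j(t)|$. For $s\le s_0$, \eqref{e:Lip} gives $u_s(t)\le\upsilon+\lambda\int_0^tu_{s+1}(t')\,dt'$. Iterating $s_0$ times,
\[
u_0(T)\le\upsilon e^{\lambda T}+2\bar M\frac{(\lambda T)^{s_0}}{s_0!}\le e^{-\lambda T}+2\bar Me^{-10\lambda T}=o(1).
\]

\head{Restriction to a cube.}
On $\R^\Lambda$, let $dO=-O\,dt+\sqrt{2\temp}\,dB$ with $O(0)=0$, and put $O^*=\sup_{t\le T}\|O(t)\|_\infty$. By \eqref{e:linear}, $w=\tilde X-O$ solves
\[
\dot w=-A(\tilde X)w+(I-A(\tilde X))O-e(\tilde X).
\]
Lemma~\ref{t:stable} and variation of constants give $\sup_{t\le T}\|\tilde X(t)\|_\infty\le C(1+O^*)$.

Each $e^tO_j(t)$ is a time-changed Brownian motion with variance at most $\temp e^{2t}$. The maximal inequality on unit time intervals yields
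\[
\Prob\{O^*>u\}\le CnTe^{-u^2/C\temp},\qquad\text{and hence}\qquad \E[(O^*)^2]\le CnT .
\]
Let $\mathcal E$ be the event that $\|\tilde X(t)\|_\infty\ge1/\temp$ for some $t\le T$. For small $\temp$ its probability is at most $CnT\exp(-\temp^{-3}/C)$, which decays faster than any power of $1/T$. By Cauchy--Schwarz, $\E[|\tilde X_i(T)|\ind_{\mathcal E}]=o(1)$.

\head{Relaxation.}
Off $\mathcal E$, the process $\tilde X$ agrees up to time $T$ with the same diffusion normally reflected in the cube $[-1/\temp,1/\temp]^\Lambda$ \cite{Tanaka}. Call the reflected process $Y$. Its reversible law is the measure $\pi$ of Theorem~\ref{t:LSI} for the restricted objective.

The density of $Y(0)$ with respect to $\pi$ is at most $(\temp\upsilon)^{-n}\exp(\ell n\temp^{-3}/2)$, so its relative entropy is at most $CnT$. The constant $A$ of Theorem~\ref{t:LSI} satisfies $\temp T/A\ge\sqrt T$ for small $\temp$. By (L3) and Pinsker's inequality,
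\[
\E|Y_i(T)|\le\sqrt{C\temp}+\temp^{-1}\big(CnTe^{-\sqrt T}\big)^{1/2}=o(1).
\]
Adding the three estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\zeta=a/(8C_*)$. By Proposition~\ref{t:coord}, fix structural $\temp\le1$ and $T$ such that $\max_i\E|X_i(T)|\le\zeta$.

\head{Discretization.}
Let $\hat X(k)$ be the iterates of \eqref{e:Euler} with $\tau=T/n$, driven by the increments of $B$. By \eqref{e:Lip} and \eqref{e:crude}, for $k\tau\le t\le(k+1)\tau$,
\[
\E|X_j(t)-X_j(k\tau)|\le\chi_\tau:=\lambda\bar M\tau+\sqrt{2\tau}.
\]
The errors $e_k=\max_j\E|X_j(k\tau)-\hat X_j(k)|$ therefore satisfy $e_{k+1}\le(1+\lambda\tau)e_k+\lambda\tau\chi_\tau$, whence $e_n\le e^{\lambda T}\chi_\tau$. This tends to zero with $\tau$. For part (ii), fix a structural $\tau$ for which it is at most $\zeta$.

\head{Averaging.}
As a function of its $n$ Gaussian inputs, $\hat X(n)$ is Lipschitz in the Euclidean norm, with constant $\sigma=\sqrt{2T}e^{\ell T}$. Gaussian concentration \cite[Theorem~5.5]{BLM} gives
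\[
\E\exp\{u(\hat X_i(n)-\E\hat X_i(n))\}\le e^{u^2\sigma^2/2},\qquad u\in\R .
\]
Letting $n\to\infty$ and using Fatou's lemma gives the same bound for $X_i(T)$. In either version, each coordinate of $\bar X$ has mean at most $2\zeta$ in absolute value. Consequently,
\[
\Prob\{\|\bar X\|_\infty>4\zeta\}\le2d\exp(-2N\zeta^2/\sigma^2)\le\delta,
\]
on taking $C_0=\sigma^2/(2\zeta^2)$.

\head{Descent.}
Suppose that $\|\bar X\|_\infty\le4\zeta=a/(2C_*)$. On $[-a,a]^V$ we have $\nabla\Gamma(x)=\tilde A(x)x$, where $\tilde A(x)=\int_0^1\nabla^2\Gamma(sx)\,ds$ is admissible. By Lemma~\ref{t:stable}, the flow from $\bar X$ satisfies $\|x_t\|_\infty\le\frac a2e^{-\mu t/2}$ until it leaves this cube, so it never leaves. The same holds by induction for gradient descent, with $t=k/\ell$. Hence $\Gamma(x_t)\le\frac\ell2\|x_t\|^2\le\ell a^2d\,e^{-\mu t}$, which is at most $\eps$ for $t\ge\TGD$.
\end{proof}

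\subsection{Anchored averaging}
\label{s:ties}

We use the following consequence of reflection coupling \cite{Eberle}. Suppose that a potential $\Phi$ has $\nabla^2\Phi\succeq-\ell I$, and that $\langle x-x',\nabla\Phi(x)-\nabla\Phi(x')\rangle\ge\frac\mu2\|x-x'\|^2$ whenever $\|x-x'\|\ge R$. Then its Langevin semigroup at temperature $\temp$ satisfies
\begin{equation}
W_1(\nu P^t,\nu'P^t)\le c\,e^{-t/c}\,W_1(\nu,\nu'),
\label{e:Eberle}
\end{equation}
where $c$ depends only on $\ell,\mu,R,\temp$.

\begin{proof}[Proof of Theorem~\ref{t:ties}]
The recursion \eqref{e:anchor} acts separately on each component $J$. Fix one, write $g=g_J$, and restrict all vectors to $J$. By \eqref{e:linear} and smoothness,
\begin{equation}
\tfrac\mu2\|x\|^2-2b\sqrt K\|x\|\le g(x)\le\tfrac\ell2\|x\|^2 .
\label{e:g}
\end{equation}
For $\temp\le s\le1$ and a standard Gaussian vector $Z$, define
\[
\psi_s(y)=\log\E\exp\{-g(y+\sqrt sZ)/\temp\}.
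\]
The heat equation gives $\partial_s\psi=\frac12\operatorname{tr}\nabla^2\psi+\frac12\|\nabla\psi\|^2$. Moreover $y+s\nabla\psi_s(y)$ is the mean of the Gibbs law for $g(x)+\temp\|x-y\|^2/(2s)$. Thus $u_k=(\bar X_k-Y_k)/s_k$ estimates $\nabla\psi_{s_k}(Y_k)$.

\head{Choice of temperature.}
Since $g\ge0$ and $\nabla g$ is $\ell$-Lipschitz, $\|\nabla g\|^2\le2\ell g$, and so $g(y)\le2g(x)+\ell\|x-y\|^2$. With $x=y+\sqrt sZ$,
\[
\frac{g(x)}\temp\ge\frac{g(x)}{2\ell s}\ge\frac{g(y)}{4\ell s}-\frac{\|Z\|^2}4 .
\]
As $\E e^{\|Z\|^2/4}\le e^K$, it follows that $g(y)\le4\ell s[K-\psi_s(y)]$. Also $\psi_1(x_0)\ge-C\log(1/\temp)$ for $\temp\le\frac12$, as is seen by restricting the expectation to $\|x_0+Z\|\le\sqrt\temp$. Therefore
\begin{equation}
\psi_s(y)\ge\psi_1(x_0)-2\quad\Longrightarrow\quad g(y)\le Cs\log(1/\temp).
\label{e:level}
\end{equation}
Fix a structural $\temp$ so small that the right side is less than $\eta$ at $s=\temp$. It is then enough to show that $\psi$ does not fall by $2$ along the recursion.

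By \eqref{e:g}, every $y$ in \eqref{e:level} lies in a ball $\|y\|\le R_1$ of structural radius. On $[\temp,1]\times\{\|y\|\le R_1\}$, the function $e^\psi$ is bounded below by \eqref{e:g}. Its derivatives of each order are bounded above, on differentiating the Gaussian kernel. Hence $\nabla\psi$ is bounded and Lipschitz in $(s,y)$ on this set, with a structural constant $C_1$.

\head{A martingale bound.}
Interpolate \eqref{e:anchor} by $dY(t)=\alpha u(t)\,dt+dB'_t$, where $u(t)=u_k$ for $kh\le t<(k+1)h$ and $B'$ is a Brownian motion independent of the Langevin noises. Write $\gamma_t=\nabla\psi_{1-t}(Y(t))$ and $\mathcal M_t=\int_0^t\gamma\cdot dB'$. The second-order terms cancel in It\^o's formula, leaving
\[
d\psi_{1-t}(Y(t))=\big[\alpha\,u(t)\cdot\gamma_t-\tfrac12\|\gamma_t\|^2\big]dt+d\mathcal M_t .
\]
Since $2u\cdot\gamma\ge\|\gamma\|^2-\|u-\gamma\|^2$,
\begin{equation}
\psi_{1-t}(Y(t))-\psi_1(x_0)\ge\mathcal M_t+\frac{\alpha-1}2\langle\mathcal M\rangle_t-\frac\alpha2\int_0^t\|u-\gamma\|^2\,dt' .
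\label{e:Ito}
\end{equation}
By the exponential supermartingale inequality, $\mathcal M_t+\frac{\alpha-1}2\langle\mathcal M\rangle_t>-1$ for all $t$, except with probability $e^{1-\alpha}$.

\head{Approximation errors.}
Let $t_*$ be the first time that the left side of \eqref{e:Ito} equals $-2$, or $1-\temp$ if there is no such time. Condition on the past at a step with $kh\le t_*$, so that $\|Y_k\|\le R_1$.

The anchored potential $\Phi$ satisfies \eqref{e:Eberle} with $R=4b\sqrt K/\mu$. It also satisfies $\langle x,\nabla\Phi(x)\rangle\ge\mu\|x\|^2-C\|x\|$. Its generator $\mathcal L$ therefore obeys $\mathcal L\mathcal V\le C-\mathcal V$ for $\mathcal V(x)=\exp(\mu\|x\|^2/4\temp)$. So the endpoints of the $n$ trajectories are sub-Gaussian with a structural constant, and their mean is within $Ce^{-T/C}$ of the Gibbs mean. For large structural $C_0$ this bias is at most $\temp/(4\sqrt\alpha)$, and each of the events
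\[
\|u_k-\gamma_{kh}\|>\frac1{2\sqrt\alpha},\qquad\quad
\sup_{0\le t\le h}\|B'_{kh+t}-B'_{kh}\|>\frac1{4C_1\sqrt\alpha}
\]
has probability at most $Ce^{-n/C\alpha}\le e^{-\alpha}/n$. Since $h\le1/(C_0\alpha^2)$, we may also assume that $C_1[h+\alpha h(C_1+1)]\le1/(4\sqrt\alpha)$.

If none of these events occurs, the Lipschitz bound gives $\|u(t)-\gamma_t\|\le1/\sqrt\alpha$ for $t<t_*$. Outside an event of probability $3e^{1-\alpha}=1/(ed)$, the right side of \eqref{e:Ito} at $t_*$ is thus at least $-3/2$. This forces $t_*=1-\temp$, and \eqref{e:level} gives $g(Y_n)<\eta$.

\head{Conclusion.}
With probability at least $1-1/e$ this holds in every component, and the candidate then has $\Gamma\le\eta/2$. With probability at least $1-\delta$, the best of the $\lceil L\rceil$ candidates satisfies the same bound. Each of its components then has $g_J<\eta$, and the final flow gives $\Gamma\le\eps$. One candidate costs $n^2T+\TGD(\eta/2d)\le C\log^5(2d)$.
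\end{proof}

\section{Conclusions}

Exploration need not reach the basin of a global minimizer. For locally interacting objectives with quadratic growth, it is enough that each coordinate be right most of the time, and this is achieved in bounded time at a fixed temperature. Averaging $O(L+\log d)$ trajectories then produces a point from which descent succeeds. Selecting a visited state from prescribed runs can require work polynomial in $d$ on the same class.

Several questions remain. The structural constants are far too large to guide practice, and it would be useful to express them through local barrier heights. We do not know whether the factor $\log^5d$ in Theorem~\ref{t:ties} can be replaced by an additive $\log d$. It is also open which classes of objectives allow ties and coupling to be treated together.

\appendix

\section{Lower bounds for the double well}
\label{s:lower}

For the function \eqref{e:well} we have $g(z)\ge(z-1)^2/10$ and $g'(z)=z-\phi(z)$, where $|\phi|\le1$ and $\phi=-1$ on the \textit{trap} $(-\infty,-\frac12]$. An output with any coordinate in the trap has $\Gamma\ge\frac12>\eps$. Along a trajectory, each coordinate evolves as
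\[
z_k=(1-\tau_k)z_{k-1}+\tau_k\phi(z_{k-1})+\sigma_kZ_k,\qquad\sigma_k=\sqrt{2\temp_k\tau_k}.
\]
A step with $\sigma_kZ_k\le0$ cannot leave the trap. In particular, gradient descent cannot.

Define the centered Gaussian sequence $\xi_k=(1-\tau_k)\xi_{k-1}+\sigma_kZ_k$, with $\xi_0=0$, and let $u_k=\prod_{j\le k}(1-\tau_j)$. If $z_0\le-1$, induction gives
\begin{gather}
z_k\le1-2u_k+\xi_k,
\label{e:up}\\
\xi_j\le\tfrac12\ \text{ for all }j\le k\quad\Longrightarrow\quad z_j\le-1+\xi_j\le-\tfrac12\ \text{ for all }j\le k .
\label{e:stay}
\end{gather}
We also use $\frac14e^{-u^2}\le\Prob\{Z\ge u\}\le e^{-u^2/2}$ for $u\ge0$.

\begin{proof}[Proof of Proposition~\ref{t:lower}]
\textbf{(i)} Suppose that, for some $j$, all $W$ Gaussian vectors have negative $j$th coordinate. The trap is convex, so every point produced has its $j$th coordinate in the trap. Hence $1-\delta\le(1-2^{-W})^d$, which gives $d2^{-W}\le-\log(1-\delta)\le2\delta$.

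\head{(ii)} Fix a visited state, at step $k$ of its trajectory, and one of its coordinates. Let $k'$ be the last step up to $k$ at which $\xi$ has variance greater than $1/(8\log2W)$, and put $k'=0$ if there is none. If $k'>0$, then \eqref{e:up} gives
\[
\Prob\{z_{k'}\le-1\}\ge\Prob\{\xi_{k'}\le-2\}\ge\tfrac14(2W)^{-32}.
\]
If $k'=0$, then $z_{k'}=-1$.

Restart the recursion for $\xi$ from zero at step $k'$. The restarted sequence is independent of the past, and up to step $k$ its variances are at most $1/(8\log2W)$. By a union bound it stays below $\frac12$ with probability at least $\frac12$. By \eqref{e:stay}, $z_k$ lies in the trap with probability at least $\frac18(2W)^{-32}$.

The $d$ coordinates are independent. The probability that some visited state avoids the trap in every coordinate is therefore at most $W\exp\{-d(2W)^{-32}/8\}$. For $W\le d^{1/33}$ this tends to zero as $d\to\infty$, contradicting $\delta\le\frac12$.

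\head{(iii)} At constant temperature, $\xi_k$ has variance $(1-u_k^2)\,2\temp/(2-\tau)$, which lies between $\temp(1-u_k^2)$ and $2\temp$. We use Harris's inequality: events that are decreasing in a family of independent variables are positively correlated \cite[Theorem~2.15]{BLM}. Put $p=e^{-d/1600}$.

If $\temp\le100/d$, then $\Prob\{\xi_k>\frac12\}\le e^{-1/16\temp}\le p$. By \eqref{e:stay} and Harris's inequality, the first coordinate of every trajectory stays in the trap with probability at least $(1-p)^W$.

Now let $100/d<\temp\le\temp_{\max}$. Consider the event that the first step of the first trajectory lands in $\{x:x_1<-\frac12,\ \Gamma(x)<1\}$, and that its second step, if there is one, lands in $(-\infty,-1]^d$. The first set is open, bounded, and contains $(-1,1,\dots,1)$. So the event has probability at least some $p_0=p_0(d,\tau,\temp_{\max})>0$. On this event, regard the first trajectory as starting afresh after its second step, so that \eqref{e:up} applies to all remaining states.

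For each remaining state, consider the decreasing event that at least $d/10$ coordinates of $\xi_k$ lie more than one standard deviation below zero. Since $\Prob\{Z>1\}>0.15$, Hoeffding's inequality shows that its probability is at least $1-e^{-d/200}\ge1-p$. By \eqref{e:up}, each such coordinate has
\[
1-z_k\ge2u_k+\sqrt{\temp(1-u_k^2)}\ge\min(2,\sqrt\temp),
\]
so the state has $\Gamma\ge d\min(4,\temp)/100>1$. Points of $(-\infty,-1]^d$ also have $\Gamma>1$. By Harris's inequality, with probability at least $p_0(1-p)^W$ the best state is the one reached in the first step, and it has a coordinate in the trap.

In both cases $\delta\ge p_0(1-p)^W$. Since $-\log(1-p)\le p/(1-p)$, this gives $W\ge(p^{-1}-1)(L+\log p_0)$. Dividing by $L$ and letting $\delta\downarrow0$ completes the proof.
\end{proof}

\end{document}
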